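# Optimal Unary Upper Bounds for the Triplet Loss in Deep Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triplet loss on $n$ samples has up to order $n^3$ terms, so it is often replaced by an upper bound with $O(n)$ terms. The Unary Upper Bound of Zhang, Li and Zhang is a classification loss plus a cluster term with coefficient $\lambda=2$, and its authors asked for a bound with small $\lambda$. We determine how far this is possible. First, with one center per class, the coefficient $2$ is optimal for free centers and improves to exactly $3/2$ for class means. No number of free shared centers makes the gap small. Second, we compare each sample with $K$ auxiliary vectors per class, assigned by fixed permutations, and obtain a two-sided unary bound with $\lambda=O(K^{-1/2})$. It holds simultaneously for all Hamming or Euclidean codes of every length, all centers and all Lipschitz losses, and it contains the original bound as a special case. Third, we prove that its $O(nC/\lambda^2)$ terms, for $C$ classes, are optimal up to an absolute constant among approximations built from weighted triplets and unary terms. We also treat unbalanced and multilabel data without distributional assumptions.

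## I. Introduction

Supervised hashing maps data to short binary codes whose distances reflect semantic similarity. A standard objective is the triplet loss, which asks that each sample be nearer to samples of its own class than to samples of other classes. Large datasets have too many triplets to enumerate.

Zhang, Li and Zhang [1] bounded the triplet loss by a *unary* loss, in which each term involves the code of one sample and some auxiliary vectors. Their inequality holds for all codes and all auxiliary vectors, so it remains valid throughout training.

The bound contains the distance from each code to its class center, with coefficient $2$. The authors observed that this term is loose and can drive the codes to collapse. They proposed replacing $2$ by a small $\lambda$, supported this with a Gaussian simulation, and trained with $\lambda\le0.005$. They did not prove the resulting inequality. The related bounds [2]–[4] also lose a fixed multiple of the cluster radius.

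### A. Our Proposal

We show that the obstacle is the use of the same centers for all samples. We keep the unary form, but let a sparse regular pattern decide which auxiliary vectors each sample is compared with. The pattern is drawn once, from the labels alone.

The contributions are the following.

1. We sharpen the bound of [1] for shared centers, find the exact constants $2$ and $3/2$, and show that free shared centers leave a constant gap in the worst case (Proposition 1).
2. We prove a unary bound with linear complexity and arbitrarily small $\lambda$ (Theorem 1). It has no logarithmic factor, no dependence on the code length and no boundedness assumption.
3. We prove a matching lower bound on the number of terms (Theorem 2).
4. We extend the approximation to arbitrary label sets (Proposition 2).

Section II reviews earlier work. Section III treats shared centers, Section IV gives the main results, and Section V concludes. All proofs are in the appendices.

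## II. Related Work

*1) Unary Bounds:* Movshovitz-Attias et al. [2] bound triplet losses by proxy losses, with an error governed by the largest distance from a sample to its proxy. Do et al. [3] treat the linear triplet loss. They obtain the same coefficient as [1], and bound the gap by the cluster radius and the spread of the distances between centers. Yuan et al. [4] treat the hinge loss and add the radii of two clusters. These estimates apply a worst-case inequality to each triplet separately, and their error bounds become small only as the samples approach their proxies. Our gap is an arbitrarily small fraction of the average cluster radius, for every configuration.

*2) Sampling Pairs and Triplets:* Incomplete U-statistics approximate an empirical risk uniformly over classes of controlled complexity [5], and balanced designs reduce their variance [6]. Jain et al. [7] give risk bounds for triplets under norm constraints on the Gram matrix. Alon et al. [8] show that learning an $r$-dimensional embedding takes $\widetilde\Theta(\min(nr,n^2))$ triplets, and that $\widetilde O(n/\alpha^2)$ suffice under a margin $\alpha$. The margin case is studied further in [9]. These results do not measure error against the within-class spread, which can be arbitrarily small compared with the embedding.

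The closest result in spirit is due to Barhum, Goldreich and Shraibman [10]. They use one expander to approximate the average distance of every Euclidean point set, which corresponds to a linear loss. We handle all Lipschitz functions of two distances at once.

*3) Techniques:* Per-sample auxiliary vectors appear in asymmetric hashing [11] and in memory banks [12]. Our split into light and heavy triplets adapts the argument of Kahn and Szemerédi [13]. The use of Grothendieck's inequality to bound the complexity of a class of inner products follows Srebro and Shraibman [14].

## III. Unary Upper Bounds with Shared Centers

### A. Revisiting the Unary Upper Bound

Let $h_1,\dots,h_n$ be codes with labels $y_i\in[C]=\{1,\dots,C\}$, where $C\ge2$. As in [1], each class $V_s$ has $m=n/C$ members; Section IV-D removes this assumption. We write $|x-y|$ for the distance.

A loss $g$ is *Lipschitz* if
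$$|g(a,b)-g(a',b')|\le|a-a'|+|b-b'|.$$
It is *monotone* if it is nondecreasing in $a$ and nonincreasing in $b$. The losses of [1], such as the hinge loss, have both properties. The normalized triplet loss and the cluster term for centers $c_1,\dots,c_C$ are
$$L(h)=\frac{1}{m^2(C-1)}\sum_{y_i=y_j\ne y_k}g(|h_i-h_j|,|h_i-h_k|),\qquad R(h)=\sum_{i=1}^n|h_i-c_{y_i}|.$$
As in [1], the first sum includes $i=j$. The Unary Upper Bound states that
$$L(h)\le\sum_i l_c(h_i,y_i)+2R(h),\qquad l_c(x,s)=\frac1{C-1}\sum_{t\ne s}g(|x-c_s|,|x-c_t|).\tag{1}$$

### B. Sharp Constants

**Proposition 1.**

(a) *Suppose the distance comes from a norm and $g$ is monotone and Lipschitz. Let $\bar h_s$ be the mean of class $s$. For all codes and centers,*
$$L(h)\le\sum_i\Big[l_c(h_i,y_i)+\tfrac32|h_i-c_{y_i}|+\tfrac12|\bar h_{y_i}-c_{y_i}|\Big].\tag{2}$$

(b) *No smaller constant can replace $2$ in (1). No smaller constant can replace $3/2$ in (2), even when $c_s=\bar h_s$ for all $s$.*

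(c) *Let $m$ be even, use Hamming distance on $\{0,1\}^m$, and let $g(a,b)=[a-b]_+$. There are codes $h^*$, with $R(h^*)=n$ for centers at zero, such that every function $u$ satisfying $L(h)\le\sum_i u(h_i,y_i)$ for all $h$ has*
$$\sum_i u(h_i^*,y_i)-L(h^*)\ge\Big(\frac12-\frac2m\Big)R(h^*).$$

By convexity of the norm, (2) is never worse than (1). Part (b) shows that the small-$\lambda$ inequality proposed in [1] fails in general.

In part (c), $u$ may involve any number of proxies. Thus a label-based unary bound that is valid for all values of its proxies keeps a constant gap, even after the proxies are optimized.

## IV. Unary Upper Bound with a Small Cluster Term

### A. Loss Function

Number the samples of each class by $[m]$. Draw independent uniform permutations $\pi_1,\rho_1,\dots,\pi_K,\rho_K$ of $[m]$. If sample $i$ has number $a$ in its class, let $j_\kappa(i)$ be sample number $\pi_\kappa(a)$ of the same class, and let $k_{\kappa t}(i)$ be sample number $\rho_\kappa(a)$ of class $t$.

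For free auxiliary vectors $z_1,\dots,z_n$, define
$$l_K(h_i,i)=\frac1{K(C-1)}\sum_{t\ne y_i}\sum_{\kappa=1}^K g\big(|h_i-z_{j_\kappa(i)}|,\ |h_i-z_{k_{\kappa t}(i)}|\big).\tag{3}$$
This involves the code of one sample only, and has $K$ times as many terms as $l_c$. It equals $l_c(h_i,y_i)$ when $z_j=c_{y_j}$ for all $j$.

### B. The Main Bound

A metric has *negative type* if $|x-y|=\|\Phi(x)-\Phi(y)\|^2$ for some map $\Phi$ into a real Hilbert space. This includes Hamming distance, Euclidean distance and the $\ell_p$ distances for $1\le p\le2$ [15]. In particular, it covers both distances used in [1].

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $K\ge1$ be an integer with $K\log_2(2K)\le m$, and put $\lambda_K=3A/\sqrt K$. With probability greater than $1-1/m$ over the permutations,*
$$\Big|L(h)-\sum_i l_K(h_i,i)\Big|\le2\sum_i|h_i-z_i|+\min\{\lambda_KR(h),\ 4R(z)\}\tag{4}$$
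*holds simultaneously for all metrics of negative type, all Lipschitz losses $g$, and all $h$, $z$ and $c$.*

Setting $z_i=c_{y_i}$ gives $R(z)=0$ and recovers (1). Using the first entry of the minimum gives the new unary bound
$$L(h)\le B(h,z,c):=\sum_i\Big[l_K(h_i,i)+2|h_i-z_i|+\lambda_K|h_i-c_{y_i}|\Big].\tag{5}$$
The middle term does not force a class to contract, since it vanishes at $z=h$. At that point,
$$L(h)\le B(h,h,c)\le L(h)+2\lambda_KR(h).\tag{6}$$

The codes may depend on the permutations, as they do after training. In particular, suppose $(\hat h,\hat z,\hat c)$ minimizes $B$, with the codes restricted to any family of hash functions. Then (5) and (6) give
$$L(\hat h)\le L(h)+2\lambda_KR(h)$$
for every $h$ in that family and every choice of centers.

### C. Optimality

At $z=h$, Theorem 1 approximates $L$ using $Kn(C-1)$ triplets. The rate cannot be improved by choosing other triplets, using signed weights, or adding arbitrary unary terms.

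**Theorem 2.** *Let $1\le K\le m/4$. Use Hamming distance on $nC+1$ bits and the hinge loss $g(a,b)=[n-2+a-b]_+$. Fix real weights $\omega_{ijk}$ on the triplets with $y_i=y_j\ne y_k$, at most $Kn(C-1)$ of them nonzero. Let*
$$\hat L(h)=\sum_{i,j,k}\omega_{ijk}\,g(|h_i-h_j|,|h_i-h_k|)+\sum_i u_i(h_i),$$
*where the functions $u_i$ are arbitrary and may depend on the centers. If $|\hat L(h)-L(h)|\le\lambda R(h)$ for all binary codes and centers, then*
$$\lambda\ge\frac1{512\sqrt K}.$$

For small $\lambda$, and $m$ at least a sufficiently large multiple of $\lambda^{-2}\log(1/\lambda)$, the optimal number of triplet terms is therefore $\Theta(nC/\lambda^2)$.

### D. Multilabel Extension

Let sample $i$ have an arbitrary nonempty label set $Y_i\subseteq[C]$. Put $V_s=\{i:s\in Y_i\}$, $n_s=|V_s|\ge1$ and $R_s=\sum_{i\in V_s}|h_i-c_s|$. Write $G(x,y,z)=g(|x-y|,|x-z|)$. The multilabel loss of [1] is
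$$\mathcal L_{mt}=\sum_{i,j,k:\ Y_i\cap Y_k=\emptyset}|Y_i\cap Y_j|\;G(h_i,h_j,h_k).$$
For $s\ne t$ and $\tau=(i,j,k)\in V_s\times V_s\times V_t$, define
$$\begin{aligned}
w_\tau&=\mathbf 1[Y_i\cap Y_k=\emptyset]/|Y_k|,\\
U^{st}_\tau&=G(h_i,c_s,c_t)+G(c_s,h_j,c_t)+G(c_s,c_s,h_k)-2G(c_s,c_s,c_t),\\
I^{st}_\tau&=G(h_i,h_j,h_k)-U^{st}_\tau.
\end{aligned}$$
After collecting terms, $\mathcal U=\sum_{s\ne t}\sum_\tau w_\tau U^{st}_\tau$ is a unary loss with $O(C\sum_i|Y_i|)$ terms. Its coefficients are computed once from the labels.

**Proposition 2.** *For every integer $K\ge1$ there are lists $T_{st}$ of at most $K\max\{n_s,n_t,\lceil K\log_2(2K)\rceil\}$ triplets, and weights $\omega^{st}_\tau\ge0$, depending only on $K$ and the labels, such that*
$$\Big|\mathcal L_{mt}-\mathcal U-\sum_{s\ne t}\sum_{\tau\in T_{st}}\omega^{st}_\tau I^{st}_\tau\Big|\le\frac{4A}{\sqrt K}\sum_{s\ne t}\big(2n_sn_tR_s+n_s^2R_t\big)\tag{7}$$
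*for all metrics of negative type, Lipschitz losses, codes and centers.*

Proposition 1 of [1] concerns an expectation over independent labels of common probability $p$. When every $n_s=pn$, the right side of (7) is
$$4\lambda_K\,(C-1)p^2n^2\sum_i\sum_{s\in Y_i}|h_i-c_s|.$$
This is the cluster term of that proposition, with its fixed coefficient replaced by the arbitrarily small $4\lambda_K$. Moreover, (7) is two-sided and holds for the given labels, however they are correlated. The price is a sparse triplet correction to the unary loss. Singleton label sets give the unbalanced multiclass case.

## V. Conclusion and Future Work

The small cluster coefficient sought in [1] cannot be guaranteed with free shared centers. It can be attained at linear cost by assigning auxiliary vectors through permutations, and the optimal rate is $K^{-1/2}$.

These results are theoretical, and we report no retrieval experiments. The constant $A$ given by our proof is large, and the unary form stores one auxiliary vector per sample. It remains to find a practical value of $A$ and an explicit construction of the permutations.

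## Appendix A. Notations and Definitions

All constants in $O(\cdot)$ are absolute. The letters $\sigma$ and $\gamma$ denote families of independent uniform signs and independent standard Gaussians. We use the following standard facts.

- **(F1)** [16] For $0<\varepsilon\le1$, the Lipschitz functions on $[-1,1]^2$, in the sense of Section III-A, that vanish at $0$ can be partitioned into $\exp O(\varepsilon^{-2})$ sets of uniform diameter at most $\varepsilon$.
- **(F2)** Grothendieck [17]. For vectors of norm at most one, $\sum M_{ij}\langle p_i,q_j\rangle\le2\max_{\epsilon_i,\delta_j=\pm1}\sum M_{ij}\epsilon_i\delta_j$.
- **(F3)** Sudakov–Fernique [17]. If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **(F4)** [18] If $X$ is an $\ell$-Lipschitz function of $\gamma$, then $\mathbb Ee^{\theta X}\le\exp(\theta\mathbb EX+\theta^2\ell^2/2)$. The expected maximum of $N$ centered Gaussians of variance at most $v$ is at most $\sqrt{2v\ln N}$.
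- **(F5)** Khintchine [19]. $\|x\|_2\le\sqrt2\,\mathbb E|\sum_k\sigma_kx_k|$.

Let $\Omega$ be the disjoint union of three copies of $[m]$, for anchors, positives and negatives. A triple $\tau=(i,j,k)\in[m]^3$ has one entry in each copy. Let $T$ be the list of the $Km$ triples $(i,\pi_\kappa(i),\rho_\kappa(i))$. Sums over $T$ count repetitions, and each occurrence receives its own sign or Gaussian. For an array $F$, put
$$\Delta(F)=\frac1K\sum_{\tau\in T}F_\tau-\frac1{m^2}\sum_{\tau\in[m]^3}F_\tau.$$
Every element of $\Omega$ occurs in exactly $K$ members of $T$. Hence $\Delta(F)=0$ if $F_\tau$ depends on only one entry of $\tau$.

A *configuration* consists of points $(p_v)_{v\in\Omega}$ and centers $c,c'$ in a metric of negative type. Anchors and positives have center $c$, and negatives have center $c'$. Let $r_v$ be the distance from $p_v$ to its center. For a Lipschitz loss, the *interaction* is
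$$I_\tau=G(p_i,p_j,p_k)-G(p_i,c,c')-G(c,p_j,c')-G(c,c,p_k)+2G(c,c,c').$$

Let $\mu_\tau$ be the median of $r_i,r_j,r_k$. Then
$$|I_\tau|\le6\mu_\tau.\tag{8}$$
Indeed, $G$ has Lipschitz constants $2,1,1$ in its three arguments. So $G(p_i,p_j,p_k)$ is within $3\mu_\tau$ of the one-point term that contains the point of largest radius. The other two one-point terms differ from $G(c,c,c')$ by at most $3\mu_\tau$ in total.

## Appendix B. Derivation of the Upper Bounds

### A. Shared Centers (Proof of Proposition 1)

(a) Let $y_i=y_j=s$ and $y_k=t\ne s$. Choose a linear functional $\phi$ of norm at most one with $\phi(h_i-c_t)=|h_i-c_t|$. Then $|h_i-h_k|\ge|h_i-c_t|-\phi(h_k-c_t)$, so
$$G(h_i,h_j,h_k)\le G(h_i,c_s,c_t)+|h_j-c_s|+[\phi(h_k-c_t)]_+.$$
The functional does not depend on $k$, and $[x]_+=(|x|+x)/2$. The average of the last term over $k\in V_t$ is therefore at most
$$\frac1{2m}\sum_{k\in V_t}|h_k-c_t|+\frac12|\bar h_t-c_t|.$$
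Averaging over $j$ and $t$ and summing over $i$ gives (2).

(b) Take $C=2$, one-bit codes, centers $0$ and $1$, and $g=[1+a-b]_+$. Let exactly one code in each class differ from its center. Then $L=8(1-1/m)$, $\sum_i l_c=4$ and $R=2$. The coefficient must be at least $2-4/m$, which tends to $2$.

For class means, take centers $0$ and $3$ on the line, and $g=[3+a-b]_+$. In each class put one code at $c_s-1$, one at $c_s+1$, and the rest at $c_s$. Thus $R=4$. A central anchor has $l_c=0$ and contributes at least $3(m-2)/m^2$ to $L$. Each of the other four anchors contributes at least $l_c-4/m$. So $L-\sum_i l_c\ge6-o(1)$ as $m\to\infty$.

(c) Let $h^*$ give each class every unit vector once. For $a\in[m/2]$, let $h^{(a)}$ give each class $m/2$ copies of each of the unit vectors numbered $2a-1$ and $2a$.

In these configurations a triplet costs $2$ if the negative has the anchor's code and the positive does not. Otherwise it costs $0$. Hence $L(h^{(a)})=n/2$ and $L(h^*)\le2n/m$. The sum $\sum_i u(h_i^*,y_i)$ is the average over $a$ of $\sum_i u(h^{(a)}_i,y_i)$, so it is at least $n/2$. ∎

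### B. Random Permutations

**Lemma 1.** *For every nonnegative array $\beta$,*
$$\mathbb E\prod_{\tau\in T}(1+\beta_\tau)\le\exp\Big(\frac{e^2K}{m^2}\sum_{\tau\in[m]^3}\beta_\tau\Big).$$

*Proof.* By independence it suffices to take $K=1$. A given set of $\ell\le m$ triples lies in $T$ with probability at most $((m-\ell)!/m!)^2$. This is at most $(e/m)^{2\ell}$, because $m!/(m-\ell)!\ge(m!)^{\ell/m}\ge(m/e)^\ell$. Expanding the product bounds its expectation by $\prod_{\tau\in[m]^3}(1+e^2\beta_\tau/m^2)$. ∎

For $S\subseteq\Omega$, let $N(S)$ count the members of $T$ with at least two entries in $S$.

**Lemma 2.** *With probability at least $1-4/(9m)$, every $S$ with $|S|\le m/\sqrt K$ satisfies $N(S)\le11\sqrt K\,|S|$.*

*Proof.* Let $|S|=s\ge1$ and $x=s\sqrt K/m\le1$. At most $ms^2/3$ triples of $[m]^3$ have two or more entries in $S$. Apply Lemma 1 with $\beta=e/x-1$ on these triples and $0$ elsewhere. This gives
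$$\mathbb E(e/x)^{N(S)}\le\exp(e^3\sqrt Ks/3)\le e^{7\sqrt Ks}.$$
By Markov's inequality,
$$\Pr\big(N(S)>11\sqrt Ks\big)\le(e^{-4}x^{11})^{\sqrt Ks}\le(e^{-4\sqrt K}x^2)^s.$$
There are at most $(3em/s)^s$ sets of size $s$, and $3eKe^{-4\sqrt K}\le1/4$. The total failure probability is at most
$$\sum_{s=1}^m\Big(\frac s{4m}\Big)^s\le\frac1m\sum_{s\ge1}s4^{-s}=\frac4{9m}.\qquad∎$$

**Lemma 3.** *Let $\mathcal J$ be a fixed bounded set of arrays, let $\psi$ be convex and nondecreasing, and put $b_0=8/\mathbb E|\gamma_1|$. Then*
$$\mathbb E\,\psi\Big(\sup_{J\in\mathcal J}K\Delta(J)\Big)\le\mathbb E\,\psi\Big(b_0\sup_{J\in\mathcal J}\sum_{\tau\in T}\gamma_\tau J_\tau\Big).$$

*Proof.* Put $H=\sum_{\tau\in T}J_\tau$. Then
$$K\Delta(J)=H-\mathbb EH=(H-\mathbb E_\rho H)+\mathbb E_\rho(H-\mathbb E_\pi H).$$
By convexity, it suffices to bound $\mathbb E\psi(2\sup_J(H-\mathbb E_\rho H))$ and its counterpart for $\pi$. The two arguments are identical.

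Let $\iota(i)=a-i \pmod m$, with $a$ uniform. This is an involution, and each $\iota(i)$ is uniform. If $H^\iota$ is obtained by replacing every $\rho_\kappa$ with $\rho_\kappa\circ\iota$, then $\mathbb E_\rho H=\mathbb E_\iota H^\iota$. By Jensen's inequality it suffices to bound $\mathbb E\psi(2\sup_J(H-H^\iota))$ for each fixed $\iota$.

The difference $H-H^\iota$ is the sum, over $\kappa$ and pairs $i<i'=\iota(i)$, of
$$J_{i,\pi_\kappa i,\rho_\kappa i}+J_{i',\pi_\kappa i',\rho_\kappa i'}-J_{i,\pi_\kappa i,\rho_\kappa i'}-J_{i',\pi_\kappa i',\rho_\kappa i}.$$
Exchanging $\rho_\kappa(i)$ and $\rho_\kappa(i')$ preserves the law of the permutations. It negates this summand for every $J$ and leaves the others unchanged. We may therefore multiply the summands by independent signs.

Separate the four terms by convexity. Since $\rho_\kappa\circ\iota$ is uniform and the signs are symmetric, each resulting process has the law of $\sum_{\tau\in T'}\sigma_\tau J_\tau$, where $T'$ is the sublist of $T$ with anchors in a fixed set. By Jensen's inequality, adding the missing terms with independent signs can only increase the expectation. We obtain the bound $\mathbb E\psi(8\sup_J\sum_{\tau\in T}\sigma_\tau J_\tau)$.

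Finally, write $\gamma_\tau=\sigma_\tau|\gamma_\tau|$ and apply Jensen's inequality to the magnitudes. ∎

### C. Uniform Approximation of the Interaction

**Lemma 4.** *There is an absolute constant $A$ with the following property. Let $K\log_2(2K)\le m$, and fix $w:[m]^3\to[0,1]$. With probability greater than $1-1/m$, all configurations and all Lipschitz losses satisfy*
$$|\Delta(wI)|\le\frac A{\sqrt K}\sum_{v\in\Omega}r_v.$$

*Proof.* If all $r_v$ vanish, then $I=0$. Otherwise multiply the metric by a suitable $\alpha>0$ and replace $g$ by $\alpha g(\cdot/\alpha,\cdot/\alpha)$, so that $\sum_v r_v=m$. Since $-g$ is also Lipschitz, it suffices to prove the one-sided bound $\Delta(wI)\le O(m/\sqrt K)$.

**Step 1: coordinates.** Extend $g$ to $\mathbb R^2$ by $g([a]_+,[b]_+)$. Put $D=|c-c'|$ and $f(a,b)=g(a,D+b)-g(0,D)$. Then $f$ is Lipschitz and $f(0,0)=0$.

Let $\xi_v$ be $\Phi(p_v)$ minus the image of its center, so that $\|\xi_v\|^2=r_v$. Put $x_i=|p_i-c'|-D$ for anchors, $x_j=0$ for positives, and $x_k=|p_k-c|-D$ for negatives. The triangle inequality gives $|x_v|\le r_v$. Expanding squared norms gives
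$$|p_i-p_j|=r_i+r_j-2\langle\xi_i,\xi_j\rangle,\qquad|p_i-p_k|-D=x_i+x_k-2\langle\xi_i,\xi_k\rangle.$$
Therefore
$$I_\tau=f\big(r_i+r_j-2\langle\xi_i,\xi_j\rangle,\ x_i+x_k-2\langle\xi_i,\xi_k\rangle\big)-f(r_i,x_i)-f(r_j,0)-f(0,x_k).\tag{9}$$
By the triangle inequality, every argument of $f$ in (9) has absolute value at most $r_i+r_j+r_k$.

**Step 2: profiles.** The *profile* of a configuration is the family of integers $a_v=\lfloor r_v\rfloor+1$ and $b_v=\lfloor x_v\rfloor$. We have $a_v\ge1$, $\sum_v a_v\le4m$ and $|b_v|\le a_v$. There are at most $2^{4m}$ choices of $(a_v)$, and then at most $\prod_v(2a_v+1)\le3^{4m}$ choices of $(b_v)$.

For a fixed profile, define
$$q_\tau=a_ia_j+a_ia_k+a_ja_k,\qquad W=\sum_{\tau\in T}\min(1,q_\tau/K).$$
Then $\mu_\tau^2\le q_\tau$, $a_i+a_j+a_k\le q_\tau$, and $\sum_{\tau\in[m]^3}q_\tau\le m(4m)^2/3\le6m^3$. Lemma 1 and the inequality $e^t\le1+(e-1)t$ on $[0,1]$ give
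$$\mathbb Ee^W\le\exp\big(6e^2(e-1)m\big)\le e^{77m}.\tag{10}$$
Call $\tau$ *light* if $q_\tau\le K$, and *heavy* otherwise.

**Step 3: heavy triples.** A heavy triple has $\mu_\tau\le\sqrt{q_\tau}\le q_\tau/\sqrt K$. Hence
$$\frac1{m^2}\sum_{\tau\in[m]^3\text{ heavy}}\mu_\tau\le\frac{6m}{\sqrt K}.$$
At most $W$ members of $T$ are heavy. For $t\ge\sqrt K$, the set $S_t=\{v:r_v>t\}$ has size at most $m/\sqrt K$. Also $\int_0^\infty|S_t|\,dt=m$. On the event of Lemma 2,
$$\sum_{\tau\in T\text{ heavy}}\mu_\tau\le\sqrt K\,W+\int_{\sqrt K}^\infty N(S_t)\,dt\le\sqrt K\,(W+11m).$$
By (8), the heavy triples contribute at most
$$6(W+17m)/\sqrt K\tag{11}$$
to $\Delta(wI)$.

**Step 4: a finite family of losses.** For each $\ell=0,\dots,\lceil\log_2K\rceil$, apply (F1) with $\varepsilon=K^{-1/2}$ to the functions $2^{-\ell}f(2^\ell\,\cdot)$. This gives one partition of the possible functions $f$ for each $\ell$. Choose a function from each nonempty cell of their common refinement. The resulting family $\mathcal N$ satisfies
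$$\ln|\mathcal N|=O(K\log_2(2K))=O(m).$$
Every $f$ has a representative $\tilde f\in\mathcal N$ with $|f-\tilde f|\le2t/\sqrt K$ on $[-t,t]^2$, for all $1\le t\le K$.

Replacing $f$ by $\tilde f$ in (9) changes a light $I_\tau$ by at most $8(a_i+a_j+a_k)/\sqrt K$. Each element of $\Omega$ has total weight one in each of the two sums defining $\Delta$. The light contribution therefore changes by at most $64m/\sqrt K$.

**Step 5: light triples.** Fix a profile and $\tilde f\in\mathcal N$. Let $\mathcal J$ consist of the arrays
$$J_\tau=w_\tau\,\mathbf 1[\tau\text{ light}]\,\tilde I_\tau$$
arising from all configurations with this profile, where $\tilde I$ is (9) with $\tilde f$ in place of $f$. This set does not depend on $T$. Put
$$Z=\sup_{J\in\mathcal J}K\Delta(J),\qquad X=\sup_{J\in\mathcal J}\sum_{\tau\in T}\gamma_\tau J_\tau.$$

Condition on $T$, and let $T_0$ be its light sublist. Note that $\sum_{\tau\in T_0}q_\tau\le KW$. Applying (8) to the loss $\tilde f(a,b-D)$ gives $\sum_{\tau\in T}J_\tau^2\le36KW$. Thus $X$ is $6\sqrt{KW}$-Lipschitz in $\gamma$.

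To bound its mean, let $\phi_{\tau1},\dots,\phi_{\tau6}$ denote the numbers
$$r_i,\quad r_j,\quad x_i,\quad x_k,\quad\langle\xi_i,\xi_j\rangle,\quad\langle\xi_i,\xi_k\rangle.$$
By (9), $J_\tau$ is a fixed function of these numbers and is $2$-Lipschitz in each. For two configurations, $|J_\tau-J'_\tau|^2\le24\sum_\ell|\phi_{\tau\ell}-\phi'_{\tau\ell}|^2$. Apply (F3), comparing with the process $\sqrt{24}\sum_{\tau\in T_0}\sum_\ell\gamma_{\tau\ell}\phi_{\tau\ell}$. This gives
$$\mathbb E_\gamma X\le\sqrt{24}\sum_{\ell=1}^6\mathbb E_\gamma\sup\sum_{\tau\in T_0}\gamma_\tau\phi_{\tau\ell}.$$

The profile confines each $r_v$ and $x_v$ to a fixed interval of length one. Subtracting the left endpoints does not change the expectations. Each of the first four terms is therefore at most
$$\sum_v\mathbb E\Big|\sum_{\tau\in T_0:\,v\in\tau}\gamma_\tau\Big|\le m\sqrt K,$$
where $v$ runs over the relevant copy of $[m]$.

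Since $\|\xi_v\|^2\le a_v$, fact (F2) bounds the fifth term by
$$2\,\mathbb E\max_{\epsilon,\delta\in\{\pm1\}^m}\sum_{\tau\in T_0}\gamma_\tau\sqrt{a_ia_j}\,\epsilon_i\delta_j.$$
These $4^m$ Gaussians have variance at most $KW$, so (F4) bounds this by $2\sqrt{2KWm\ln4}$. The sixth term is bounded in the same way. Altogether,
$$\mathbb E_\gamma X=O\big(\sqrt K\,(m+W)\big).$$

By (F4), a sufficiently small absolute constant $\eta>0$ satisfies $\mathbb E_\gamma\exp(\eta b_0X/\sqrt K)\le e^{m+W}$. Lemma 3 and (10) now yield
$$\mathbb E\exp(\eta Z/\sqrt K)\le e^{78m}.\tag{12}$$

**Step 6: union bound.** There are at most $6^{4m}|\mathcal N|\le e^{b_1m}$ pairs of a profile and a representative, where $b_1$ is absolute. By (10), (12) and Markov's inequality, with probability at least $1-2e^{-2m}$ all these pairs satisfy
$$W\le(b_1+80)m,\qquad\eta Z/\sqrt K\le(b_1+80)m.$$
Intersect this event with that of Lemma 2. The failure probability is at most $2e^{-2m}+4/(9m)<1/m$. On the intersection, every normalized configuration and every loss satisfy
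$$\Delta(wI)\le\frac{6(W+17m)}{\sqrt K}+\frac{64m}{\sqrt K}+\frac ZK\le O\Big(\frac m{\sqrt K}\Big).\qquad∎$$

### D. Multiclass Case (Proof of Theorem 1)

Work on the event of Lemma 4 with $w\equiv1$. Write $\Lambda(h,z)=\sum_i l_K(h_i,i)$.

For $s\ne t$, form a configuration with class $s$ as anchors and positives, class $t$ as negatives, and centers $c_s,c_t$. Let $G^{st}$ be its array of triplet losses and $I^{st}$ its interaction. Since $\Delta$ annihilates one-point terms, $\Delta(G^{st})=\Delta(I^{st})$. The same event covers all pairs $(s,t)$. With $R_s=\sum_{i\in V_s}|h_i-c_s|$, we get
$$|\Lambda(h,h)-L(h)|=\frac1{C-1}\Big|\sum_{s\ne t}\Delta(G^{st})\Big|\le\frac A{\sqrt K(C-1)}\sum_{s\ne t}(2R_s+R_t)=\lambda_KR(h).$$

Each auxiliary vector has total weight one as a positive in $\Lambda$, and total weight one as a negative. Hence
$$|\Lambda(h,z)-\Lambda(h,z')|\le2\sum_i|z_i-z'_i|.\tag{13}$$
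Taking $z'=h$ proves (4) with the first entry of the minimum.

For the second entry, take $z'_i=c_{y_i}$. Moving positives and negatives to their centers gives $|L(h)-\Lambda(h,z')|\le2R(h)$. By (13) and the triangle inequality,
$$|L(h)-\Lambda(h,z)|\le2R(h)+2R(z)\le2\sum_i|h_i-z_i|+4R(z).\qquad∎$$

### E. Multilabel Case (Proof of Proposition 2)

A triplet with $Y_i\cap Y_k=\emptyset$ lies in $V_s\times V_s\times V_t$ for exactly $|Y_i\cap Y_j|\,|Y_k|$ pairs $s\ne t$. Thus
$$\mathcal L_{mt}-\mathcal U=\sum_{s\ne t}\ \sum_{\tau\in V_s\times V_s\times V_t}w_\tau I^{st}_\tau.$$

Fix $s\ne t$. Set $m=\max\{n_s,n_t,\lceil K\log_2(2K)\rceil\}$, $\nu_s=\lfloor m/n_s\rfloor$ and $\nu_t=\lfloor m/n_t\rfloor$. Use $\nu_s$ copies of each member of $V_s$ as anchors, and again as positives. Use $\nu_t$ copies of each member of $V_t$ as negatives. Fill the remaining places with the corresponding centers, and give weight zero to triples containing a filler.

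Choose a list $T$ satisfying Lemma 4 for these weights. Let $T_{st}$ be the list of original triplets represented by its members without fillers, and put $\omega^{st}_\tau=m^2w_\tau/(K\nu_s^2\nu_t)$. Each original triplet has $\nu_s^2\nu_t$ copies in $[m]^3$, so the error for this pair is at most
$$\frac{m^2}{\nu_s^2\nu_t}\cdot\frac A{\sqrt K}\,(2\nu_sR_s+\nu_tR_t).$$
Now use $m/\nu_s\le2n_s$ and $m/\nu_t\le2n_t$, and sum over $s\ne t$. ∎

## Appendix C. Derivation of the Lower Bound

### A. Proof of Theorem 2

**Step 1: a large signed error.** For $t\ne y_i$, call $(i,t)$ *sparse* if at most $2K$ triplets of nonzero weight have anchor $i$ and a negative in $V_t$. At least half of the $n(C-1)$ pairs are sparse. By considering a random partition, we can split the classes into sets $P$ and $Q$ so that at least $n(C-1)/8$ sparse pairs have $y_i\in P$ and $t\in Q$.

Put
$$\alpha=\frac{m-1}{m(C-1)}\ge\frac3{4(C-1)},\qquad E_{ik}=\sum_{j\ne i}\omega_{ijk}-\frac\alpha m.$$
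For a sparse pair, $E_{ik}=-\alpha/m$ for all $k\in V_t$ outside a set of size at most $2K\le m/2$. Apply Cauchy–Schwarz on that set and then (F5). With all sums over $k\in V_t$,
$$\frac\alpha2\le\Big|\sum_kE_{ik}\Big|+\sqrt{2K}\Big(\sum_kE_{ik}^2\Big)^{1/2}\le\Big|\sum_kE_{ik}\Big|+2\sqrt K\;\mathbb E\Big|\sum_k\sigma_kE_{ik}\Big|.$$

Let $\delta\in\{\pm1\}^n$ be all ones with probability $1/3$, and uniform otherwise. Then $\mathbb E|\sum_{k\in V_t}\delta_kE_{ik}|\ge\alpha/(6\sqrt K)$. For some fixed $\delta$, the sum of these absolute values over the chosen sparse pairs is at least $n/(64\sqrt K)$. Keeping the pairs of one sign gives a set $\mathcal A$ with
$$\Big|\sum_{(i,t)\in\mathcal A}\sum_{k\in V_t}\delta_kE_{ik}\Big|\ge\frac n{128\sqrt K}.\tag{14}$$

**Step 2: the codes.** Let $\chi_{it}$ be the indicator of $\mathcal A$, and let $d_t=\sum_i\chi_{it}$. Call a sample a $P$-sample or a $Q$-sample according to its class. For $\epsilon,\epsilon'\in\{\pm1\}$, build codes from three blocks. All unspecified bits are zero.

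- The first block is one bit. It equals $(1+\epsilon)/2$ on every $P$-sample and $(1+\epsilon'\delta_k)/2$ on each $Q$-sample $k$.
- The second block has one bit for each $P$-sample $i$. It equals one on $i$, and on the samples and center of each class $t$ with $\chi_{it}=1$.
- The third block has $n-d_t$ bits for each $t\in Q$. They equal one on the samples and center of class $t$.

This uses at most $nC+1$ bits, and we pad with zeros. The centers do not depend on $\epsilon,\epsilon'$, and $R(h)\le2n$. For a $P$-sample $i$ and $k\in V_t$ with $t\in Q$,
$$|h_i-h_k|=n+1-2\chi_{it}+\frac{1-\epsilon\epsilon'\delta_k}2\ge n-1.$$
Distinct $P$-samples are at distance $2$. Two $Q$-samples of the same class are at distance at most $1$.

Consequently, a triplet with its anchor in $Q$ and its negative in $P$ costs zero. A triplet with anchor $i$ in $P$ and negative $k\in V_t$, $t\in Q$, costs zero if $j=i$. If $j\ne i$, it costs
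$$\Big[2\chi_{it}-1-\frac{1-\epsilon\epsilon'\delta_k}2\Big]_+=\chi_{it}\,\frac{1+\epsilon\epsilon'\delta_k}2.$$

**Step 3: cancellation.** Every other triplet, and every term $u_i(h_i)$, depends on at most one of $\epsilon,\epsilon'$. Hence
$$\frac14\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\,(\hat L-L)=\frac12\sum_{(i,t)\in\mathcal A}\sum_{k\in V_t}\delta_kE_{ik}.$$
The left side has absolute value at most $2n\lambda$. By (14), the right side has absolute value at least $n/(256\sqrt K)$. Thus $\lambda\ge1/(512\sqrt K)$. ∎

### B. Discussions

Theorem 1 does not extend to all metrics. Give distance $1$ to each pair of distinct samples $\{i,j_\kappa(i)\}$ and to each pair involving a center, and distance $2$ to all other pairs. This is a metric. For $g(a,b)=a$ we have $R(h)=n$ and $\Lambda(h,h)\le n$, whereas $L(h)\ge2n(1-(2K+1)/m)$.

Lemma 4 also applies when only pairwise similarities are available, a setting left open in [1]. Take $m=n$, a single center $c=c'$, and $w$ the indicator of the valid triplets. For $K\log_2(2K)\le n$, a unary loss and $Kn$ interaction terms then approximate the unnormalized triplet loss within $\lambda_Kn^2\sum_i|h_i-c|$. This is informative when a constant fraction of all triplets are valid. We do not settle the case of sparse similarity graphs.
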